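\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\Box$\medskip}
\usepackage{float}
\floatstyle{ruled}
\newfloat{Algorithm}{tbp}{lop}

\title{How Many Tables Does a Binary Block Coder Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An adaptive block coder switches between precomputed prefix codes for $n$-bit
blocks. We study how many such codes are needed, and how much memory each takes.

For memoryless sources whose parameter ranges over a fixed closed interval
inside $(0,1)$, we show that $\Theta(n\min\{n,\log(1/\varepsilon)\})$ codes are
necessary and sufficient to bring every source within $\varepsilon\le n^{-2}$
bits per block of its Huffman code. In particular, exact optimality takes
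$\Theta(n^2)$ codes. For the whole range $(0,1)$, $O(n^{5/2})$ codes suffice.

We also reduce Reznik's $O(n^2)$-bit table for an optimal code to
$2n\log n+O(n)$ bits for any positive density that depends only on the number
of ones in a block, and to $O(n)$ bits for a subclass containing the
Krichevsky--Trofimov estimates from $O(n)$-bit samples. We prove matching lower
bounds for both classes.
\end{abstract}

\section{Introduction}

A simple way to compress bits with unknown statistics is to keep a bank of
prefix codes for $n$-bit blocks, and to let the bits already seen select the
next code. Reznik~\cite{Reznik} developed this idea into a practical
alternative to binary arithmetic coding. His coder has one Huffman code for
each number of ones among the last $t$ bits. After using symmetry it needs
$t/2+1$ tables, each of $O(n^2)$ bits.

Longer samples lower the redundancy of this coder, but they enlarge the bank.
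There are only finitely many complete codes on $n$-bit blocks, so the tables
must eventually repeat. The size of a table, however, limits their number only
to $2^{O(n^2)}$.

In this paper we show that memoryless sources need far fewer. On any fixed
closed interval of parameters inside $(0,1)$, the smallest bank containing an
optimal code for every source has $\Theta(n^2)$ tables. Between the orders
$n\log n$ and $n^2$, the best bank of $K$ tables loses $2^{-\Theta(K/n)}$ bits
per block against the Huffman code of the true source, in the worst case over
the interval. The lower bound holds for every sample length and every rule for
selecting a table. The upper bound is approached with long samples.

We then show that a single table can be shortened by a factor of order
$n/\log n$, and by a factor of order $n$ for the densities used
in~\cite{Reznik}, while the code remains optimal.

Section~2 gives definitions and reviews earlier work. Section~3 states the
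results on the number of tables, Section~4 describes the shorter table, and
Section~5 applies both to adaptive coders. Appendices A, B and C contain the
proofs of Theorems 1 and 2 and of the lower bounds in Theorem~3.

\section{Background Information}

Logarithms are binary. The {\em weight\/} of a block $w\in\{0,1\}^n$ is its
number of ones, and {\em group\/} $k$ is the set of blocks of weight $k$. We
write
\[
m_k=\binom nk\,,\qquad h_k=\log m_k\,.
\]
The sequence $h_k$ is concave, and $\min\{k,n-k\}\le h_k\le n$.

All our densities give the same probability $P_k>0$ to each block of group $k$.
For a memoryless source with parameter $p=1-q$,
\[
P_k=p^kq^{n-k}=q^n\,2^{k\alpha}\,,\qquad \alpha=\log(p/q)\,.
\]
The Krichevsky--Trofimov (KT) estimate~\cite{KT} from a sample of length $t$
and weight $s$ is determined by
\begin{equation}
\frac{P_{k+1}}{P_k}=\frac{k+s+1/2}{n+t-k-s-1/2}\,. \label{eq:kt}
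\end{equation}

We identify a prefix code $\phi$ with its lengths $|\phi(w)|$, which are
integers satisfying Kraft's inequality. Let $L(\phi,p)$ be its average length
under the source $p$, and let $L^*(p)=\min_\phi L(\phi,p)$. For a set
$\mathcal P$ of sources, define $T_n(\mathcal P,\varepsilon)$ as the least size
of a set $\Phi$ of prefix codes with
\[
\min_{\phi\in\Phi}L(\phi,p)\le L^*(p)+\varepsilon
\qquad\mbox{for all } p\in\mathcal P\,.
\]
The codes in $\Phi$ are arbitrary. They need not be Huffman
codes~\cite{Huffman}, nor treat blocks of equal weight alike.

The value $L^*(p)$ has been studied by Stubley~\cite{Stubley},
Fenwick~\cite{Fenwick} and Szpankowski~\cite{Szpankowski}, who found its
asymptotics for fixed $p$. Less is known about how the optimal code changes
with $p$. Longo and Galasso~\cite{LongoGalasso} studied the regions on which
a code is optimal, and for geometric sources these regions are known
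explicitly~\cite{GallagerVanVoorhis}. Karppa~\cite{Karppa} recently bounded
the number of changes of a Huffman tree along another one-parameter family,
where all changes occur in a band of boundedly many symbols. Here we have
$N=2^n$ symbols, and the number of possible length profiles is exponential in
$N$~\cite{EHP}. We know of no earlier bound on $T_n(\mathcal P,0)$ for an
interval $\mathcal P$ that is polynomial in $n$.

As for storage, general exact representations of prefix
codes~\cite{MoffatTurpin97,Gagie} take space at least linear in $N$.
Enumerating the blocks within each group avoids this~\cite{Tjalkens,Reznik}.
The $O(n^2)$ bits of~\cite{Reznik} is the best bound we know for optimal codes
with arbitrary $P_k$.

\section{Number of Code Tables}

Our first result limits how often the Huffman code can change. The rule for
breaking ties is fixed in Appendix~A.

\begin{theorem}
For every $A\ge1$, Huffman's algorithm produces $O(n^2\min\{A,\sqrt n\})$
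different codes for $n$-bit blocks of the memoryless sources with
$|\log(p/q)|\le A$. The implied constant is absolute. In particular,
$T_n((0,1),0)=O(n^{5/2})$.
\end{theorem}

The algorithm compares sums of block probabilities, which are polynomials of
degree $n$ in $p$, and the proof does not locate their roots. It shows that
each group moves in one direction through the sorted list of nodes, and that
its position is given to within one place by an explicit step function of
$\alpha$. This already gives $O(n^3)$ codes. A move changes the code only if
the group lies on the boundary between two levels of the tree. The main part
of the proof shows that this is rare.

For fixed $A$ the bound is tight, and it is the end point of a trade-off.

\begin{theorem}
Let $\mathcal P=[p_1,p_2]$ with $0<p_1<p_2<1$. There are positive constants
$c$, $C$, $n_0$, depending only on $\mathcal P$, such that for $n\ge n_0$ and
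$0\le\varepsilon\le n^{-2}$,
\begin{equation}
c\,n\min\left\{n,\log\frac1\varepsilon\right\}\;\le\;
T_n(\mathcal P,\varepsilon)\;\le\;
C\,n\min\left\{n,\log\frac1\varepsilon\right\}. \label{eq:main}
\end{equation}
In particular, $T_n(\mathcal P,0)=\Theta(n^2)$.
\end{theorem}

The logarithmic dependence on $\varepsilon$ comes from the integrality of the
lengths. At accuracy $\varepsilon$, about $M=\sqrt{n\log(1/\varepsilon)}$
groups matter. Their lengths must form a rounded straight line of slope
$-\alpha$. Such a line typically determines its slope to within $O(1/M^2)$,
the spacing of the Farey fractions of order $M$. This connection between
rounded lines and Farey fractions is familiar in digital
geometry~\cite{DorstSmeulders}.

\section{Compact Implementation of Block Codes}

In an optimal code, each group consists of one or two {\em subgroups\/} with
consecutive codeword lengths. The table of~\cite{Reznik} records their lengths,
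their sizes and their first ({\em base\/}) codewords. The sizes and bases
account for its $O(n^2)$ bits. We will replace them by two flags per group.

For $\gamma>1$, call a density {\em $\gamma$-regular\/} if
$P_k\ge2^{-\gamma n}$ for all $k$, and $P_0\ge\dots\ge P_j\le\dots\le P_n$ for
some $j$. The ratio (\ref{eq:kt}) increases with $k$, and KT probabilities are
at least $2^{-O(n+t)}$. Hence KT estimates with $t=O(n)$ are $\gamma$-regular
for a fixed $\gamma$.

\begin{theorem}
(a) Every density $P_0,\dots,P_n>0$ has an optimal code described by a table of
$2n\log n+O(n)$ bits. From this table and the numbers $m_k$, all subgroup
lengths, sizes and bases can be listed in $O(n)$ arithmetic operations on
$O(n)$-bit integers. Any format that can describe an optimal code for every
such density needs $2n\log n-O(n)$ bits in the worst case.

(b) For $\gamma$-regular densities with fixed $\gamma>1$, tables of $O(n)$ bits
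suffice, and $\Omega(n)$ bits are necessary in the worst case. A block can be
encoded or decoded in $O(n)$ such operations, with $O(n)$ bits of memory in all.
\end{theorem}

\subsection{Recovering the sizes of subgroups}

List the groups as $g_0,\dots,g_n$ in order of nondecreasing probability, and
let $a_r=m_{g_r}$. Perturb the density so that this order is strict and no
ratio $P_i/P_k$ with $i\ne k$ is a power of two. There are finitely many
complete codes, so an optimal code for a small enough perturbation is optimal
for the original density. Fix such a code.

Its Kraft sum is $1$, and its lengths do not increase from one group to the
next. Lengths within a group differ by at most one. Otherwise, moving two of
them towards each other would lower the Kraft sum at no cost.

Let $\ell_r$ be the greatest length in group $g_r$, and let $\nu_r<a_r$ be the
number of its blocks of length $\ell_r-1$. We call $r$ {\em split\/} if
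$\nu_r>0$. Set $\ell_{n+1}=0$, and define
\begin{equation}
B_0=0\,,\qquad B_{r+1}=(B_r+a_r+\nu_r)\,2^{\ell_{r+1}-\ell_r}\,. \label{eq:base}
\end{equation}
Thus $B_r2^{-\ell_r}$ is the Kraft sum of the groups before $g_r$. By Kraft's
equality $B_r$ is an integer, and it is at most the number of blocks in those
groups. The long codewords of $g_r$ can be taken as consecutive $\ell_r$-bit
numbers starting from $B_r$. The short ones are then consecutive
$(\ell_r-1)$-bit numbers starting from $(B_r+a_r-\nu_r)/2$.

Let $r<r'$ be successive split indices, and put $D=\ell_r-\ell_{r'}\ge1$.
Consider two modifications, each changing lengths by one:
\begin{itemize}
\item lengthen $2^D$ short codewords of $g_r$ and shorten one long codeword of
$g_{r'}$;
\item shorten $2^D$ long codewords of $g_r$ and lengthen one short codeword of
$g_{r'}$.
\end{itemize}
Both preserve the Kraft sum, and they change the average length by opposite
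nonzero amounts. One of them must therefore be impossible, that is,
\begin{equation}
\nu_r<2^D\qquad\mbox{or}\qquad a_r-\nu_r<2^D\,. \label{eq:side}
\end{equation}
For the last split index we take $r'=n+1$, and then $\nu_r<2^D$ by Kraft's
inequality. In either case, the integrality of $B_{r'}$ gives
\begin{equation}
\nu_r\equiv-B_r-\sum_{r\le i<r'}a_i\,2^{\ell_r-\ell_i}\pmod{2^D}\,.
\label{eq:cong}
\end{equation}
So $\nu_r$ is determined once we know which alternative in (\ref{eq:side})
holds. Since $a_r<2^n$, it is enough to compute modulo $2^{\min\{D,n\}}$.

As an example, take the code in Table~1 of~\cite{Reznik}. It has
$a=(1,4,6,4,1)$ and $\ell=(10,10,7,4,1)$, with $r=1,2,3$ split. We obtain in
turn $B_1=1$, $\nu_1=-5\bmod8=3$, $B_2=1$, $\nu_2=-7\bmod8=1$, $B_3=1$ and
$\nu_3=-13\bmod16=3$. These are the sizes of its short subgroups.

\subsection{Algorithm for encoding and decoding}

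Our table holds the order $g_r$, the differences $\ell_r-\ell_{r+1}$, and two
flags for each $r$: whether it is split, and which alternative in
(\ref{eq:side}) holds. Algorithm~1 lists the subgroups. Its look-ahead ranges
are disjoint, so it makes $O(n)$ operations.

\begin{Algorithm}[t]
{\small
\begin{verbatim}
B = 0;  len = diff[0] + ... + diff[n];
for r = 0, ..., n:
    a = binomial(n, g[r]);  nu = 0;
    if r is split:
        look ahead to the next split index;
        obtain nu from the congruence and the second flag;
    report (group g[r], length len, size a - nu, base B);
    if nu > 0:
        report (group g[r], length len-1, size nu, base (B+a-nu)/2);
    B = (B + a + nu) >> diff[r];  len = len - diff[r];
\end{verbatim}}
\caption{Listing the subgroups from a compact table.}
\end{Algorithm}

By (\ref{eq:base}) each difference is at most $n+1$, since $B_{r+1}\ge1$ and
$B_r+a_r+\nu_r\le2^{n+1}$. The order and the differences thus take
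$n\log n+O(n)$ bits each. This proves the upper bound in (a).

For a $\gamma$-regular density we let the order grow outwards from the least
probable group. It then takes $O(\log n)$ bits for the start and one bit per
step. Each binomial coefficient follows from its neighbor by one multiplication
and one division. In an optimal tree no node is more probable than its
parent's sibling, so probability at least doubles every two levels. Hence
$\ell_0\le2\gamma n+1$, and the differences take $O(n)$ bits in unary.

The encoder stops the scan at the subgroup containing its block. The decoder
stops at the first subgroup for which the number formed by the next
{\em length\/} input bits is less than {\em base\/} plus {\em size}. Conversion
between a block and its index in a group takes $O(n)$ operations on a few
registers~\cite[Section 4.1]{Reznik}. This proves the upper bounds in (b).

The scan replaces a constant number of lookups in the encoder
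of~\cite{Reznik}. Its cost has the same order as computing the index, which
that encoder must do when blocks are too long for a direct lookup.

\section{Consequences for Adaptive Block Coders}

An adaptive coder with $K$ tables maps each sample $u\in\{0,1\}^t$ to one of
$K$ prefix codes $\phi_u$. Define its {\em loss\/} on $\mathcal P$ as
\[
\sup_{p\in\mathcal P}\Big[\sum_{|u|=t}\Pr(u)\,L(\phi_u,p)-L^*(p)\Big]\,,
\]
and let $\varepsilon_n(K)$ be the infimum of the loss over all such coders and
all $t$.

No rule of selection does better than the best table in the bank. Conversely,
the rule that minimizes $L(\phi,s/t)$ approaches the best table uniformly in
$p$ as $t\to\infty$, because the functions $L(\phi,\cdot)$ are finitely many
polynomials. Theorem~2 therefore gives the following.

\begin{corollary}
With $\mathcal P$, $c$, $C$ and $n\ge n_0$ as in Theorem~2,
\[
2^{-2K/(cn)}\le\varepsilon_n(K)\le2^{-K/(Cn)}
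\qquad\mbox{for}\quad 2Cn\log n\le K\le cn^2/2\,,
\]
and $\varepsilon_n(K)=0$ for $K\ge Cn^2$.
\end{corollary}

The bank also stops growing if we insist on optimal codes for the KT
estimates, as~\cite{Reznik} does. We prove this in Appendix~A.4.

\begin{corollary}
For every $t$, the contexts $s=0,\dots,t$ can be divided into $O(n^3)$
intervals, on each of which one code is optimal for all the estimates
(\ref{eq:kt}). The implied constant is absolute.
\end{corollary}

These corollaries concern long samples. For the samples $t=0,n,2n$ used
in~\cite{Reznik}, the saving comes from Theorem~3(b), which reduces the whole
bank from $O(n^3)$ to $O(n^2)$ bits.

Our results are asymptotic, and we have not optimized the constants. We do not
know whether Corollary~2 is tight, nor where $T_n((0,1),0)$ lies between the
orders $n^2$ and $n^{5/2}$.

\appendix

\section{Proof of Theorem 1}

We may assume that $n\ge16$ and that $A$ is an integer. The value $\alpha=0$
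contributes one code, and codes for $\alpha<0$ are obtained by flipping bits.
So let $\alpha>0$. Give each leaf of group $k$ the {\em mass\/} $2^{k\alpha}$,
and order the $N=2^n$ leaves by weight and then lexicographically.

We use the standard form of Huffman's algorithm~\cite{Schwartz,vanLeeuwen,Gallager}.
It arranges all nodes in a list with masses $z_1\le\dots\le z_{2N-1}$. The
$j$-th internal node is the parent of the nodes in positions $2j-1$ and $2j$,
and leaves precede internal nodes of equal mass. Depth does not increase along
the list. We use the following functions of $\alpha$:
\begin{itemize}
\item $f_k$ is the number of nodes of mass less than $2^{k\alpha}$, so that
group $k$ occupies positions $f_k+1,\dots,f_k+m_k$;
\item $b_\ell$ is the number of nodes of depth at least $\ell$;
\item $x_\ell=\log z_{b_\ell}$ is the greatest log-mass at depth $\ell$, with
$x_\ell=-\infty$ if $b_\ell=0$.
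\end{itemize}
We have $b_0=2N-1$ and the familiar recursion (see, e.g.,~\cite{Seddighin})
\begin{equation}
b_{\ell+1}=2\,\#\{\mbox{internal nodes in positions}\le b_\ell\}\,. \label{eq:rec}
\end{equation}
Exactly $b_\ell-b_{\ell+1}/2$ leaves have depth at least $\ell$, so the numbers
$b_\ell$ determine the code.

Both children of a node of depth $\ell$ have log-mass at least $x_{\ell+2}$.
Hence $x_{\ell+2}\le x_\ell-1$, and for any interval $J$,
\begin{equation}
\#\{\ell: x_\ell\in J\}\le2|J|+2\,. \label{eq:sparse}
\end{equation}
All finite $x_\ell$ lie in $[0,n(\alpha+1)]$.

\subsection{Motion of the groups}

The first lemma is in the spirit of the ordering of trees by imbalance studied
by Parker and Ram~\cite{ParkerRam}.

\begin{lemma}
As functions of $\alpha$, each $z_i$ is continuous and nondecreasing, and each
$f_k$ and $b_\ell$ is left-continuous and nondecreasing. Consequently each
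$x_\ell$ is nondecreasing.
\end{lemma}

\begin{proof}
For any leaf masses, $z_i$ is the $i$-th smallest among these masses and the
sums $z_{2j-1}+z_{2j}$ with $2j<i$. By induction, $z_i$ is a continuous,
homogeneous and coordinatewise nondecreasing function of the leaf masses. The
same induction shows that $\min\{z_i,1\}$ is a nondecreasing function of the
leaf masses truncated at $1$.

Divide all masses by $2^{k\alpha}$. The truncated leaf masses
$\min\{2^{(i-k)\alpha},1\}$ do not increase with $\alpha$. Thus the number
$f_k$ of nodes of scaled mass less than $1$ does not decrease. Strict
inequalities survive small changes of $\alpha$, which gives left-continuity.
So each leaf moves only to the right, and the claim for $b_\ell$ follows from
(\ref{eq:rec}) by induction.
\end{proof}

Call $\alpha$ a {\em breakpoint\/} if some $b_\ell$ jumps there. It suffices to
count breakpoints. At a breakpoint, take the least $\ell$ for which
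$b_{\ell+1}$ jumps. Then $b_\ell$ does not jump, and by (\ref{eq:rec}) some
leaf passes beyond position $b_\ell$. Its group $k$ satisfies
\begin{equation}
f_k(\alpha)<f_k(\alpha+)\,,\qquad
f_k(\alpha)<b_\ell(\alpha)<f_k(\alpha+)+m_k\,. \label{eq:cause}
\end{equation}
When (\ref{eq:cause}) holds at a breakpoint, we say that $k$ {\em causes\/} it
at level $\ell$. By continuity, position $f_k(\alpha+)+m_k$ has mass
$2^{k\alpha}$ at $\alpha$. So (\ref{eq:cause}) implies $x_\ell(\alpha)=k\alpha$.

\begin{lemma}
We have $|f_k-G_k|\le1$, where
\[
G_k(\alpha)=\sum_{d=1}^k m_{k-d}\sum_{0\le j<d\alpha}2^{-j}\,.
\]
\end{lemma}

\begin{proof}
Let $F(y)$ and $F_0(y)$ count the nodes and the leaves of mass less than $y$.
The $j$-th internal node has mass less than $y$ if $2j\le F(y/2)$, and at least
$y$ if $2j-1>F(y/2)$. Hence $|F(y)-F_0(y)-F(y/2)/2|\le1/2$. Iterating,
\[
\Big|F(y)-\sum_{j\ge0}2^{-j}F_0(2^{-j}y)\Big|\le1\,.
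\]
Now put $y=2^{k\alpha}$.
\end{proof}

Thus, on an interval where $G_k$ grows by $V$, the integer $f_k$ grows by at
most $V+2$. The function $G_k$ has a step $m_{k-d}2^{-j}$ at $j/d$ for each
pair $j\ge1$, $1\le d\le k$. At most $n^2$ pairs have $j\le n$, and the other
steps sum to less than $1$. So each $f_k$ has $O(n^2)$ jumps. This settles
$k=n$, and $f_0=0$ has no jumps.

From now on let $1\le k\le n-1$, so that $h_k\ge4$. Call a positive reduced
fraction $\alpha=j/d$ {\em critical for\/} $k$ if $d\le k$ and
$h_{k-d}\ge j+4$. These two conditions and concavity give
\begin{equation}
i\alpha+h_i\ge k\alpha+4\qquad(k-d\le i\le k)\,. \label{eq:concave}
\end{equation}
This also follows when an unreduced pair $(j,d)$ satisfies the conditions, and
then it shows that the reduced fraction is critical. So every pair contributing
a step at a non-critical point has $m_{k-d}2^{-j}<16$. Such steps sum to less
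than $32n$.

The critical points of $k$ divide $(0,\infty)$ into open {\em cells}. Call a
cell {\em quiet\/} if $G_k$ grows by less than $1$ in it. Then
\begin{itemize}
\item in a quiet cell, $f_k$ grows by at most $2$;
\item there are at most $32n$ other cells, and $f_k$ has at most $96n$ jumps in
them altogether.
\end{itemize}
A critical fraction has $j\le n$, so at most $n^2/A$ of them exceed $A$.
Summing over $k$,
\begin{equation}
\#\{\mbox{breakpoints in }(A,\infty)\}=O(n^2+n^3/A)\,. \label{eq:large}
\end{equation}

\subsection{Groups near a level boundary}

In this subsection $\alpha$ is fixed. We use the fact that a run of equal
masses produces a run of doubled masses, which underlies the algorithm of
Moffat and Turpin~\cite{MoffatTurpin98}.

\begin{lemma}
(a) For each integer $0\le h\le h_i-2$, at least two nodes are roots of perfect
subtrees of height $h$ with all leaves in group $i$. Their log-mass is
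$i\alpha+h$.

(b) If $x_\ell$ and $x_{\ell'}$ lie in $(i\alpha,\,i\alpha+h_i-3]$, then no
point of $i\alpha+\mathbb Z$ lies strictly between $\ell+x_\ell$ and
$\ell'+x_{\ell'}$.
\end{lemma}

\begin{proof}
(a) A run of $r$ consecutive nodes of equal mass contains at least $(r-2)/2$
pairs of siblings. Their parents have equal mass, and are consecutive by the
rule for ties. Starting from group $i$, after $h$ steps we have at least
$m_i2^{-h}-2\ge2$ nodes.

(b) Fix one such subtree of height $h=\lfloor h_i\rfloor-2>h_i-3$, with leaves
at depth $D$. Its leaves have log-mass less than $x_\ell$, and its root has
log-mass greater than $x_\ell$. So its leaves have depth at least $\ell$, and
its root has depth less than $\ell$. It therefore has nodes at depths $\ell$
and $\ell-1$. Comparing their masses with $z_{b_\ell}$ gives
\[
i\alpha+D\le\ell+x_\ell\le i\alpha+D+1\,.
\]
The same holds for $\ell'$, with the same $D$.
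\end{proof}

For a positive reduced fraction $\alpha=j/d$, let $e(\alpha)$ be the number of
pairs $(k,\ell)$ such that $\alpha$ is critical for $k$ and
$|x_\ell(\alpha)-k\alpha|\le1/d$.

\begin{lemma}
If $v$ is the least positive integer with $vj\equiv\pm1\pmod d$, then
\[
e(j/d)=O\left(\frac nd\Big(\frac dv\Big)^{3/4}\right).
\]
\end{lemma}

\begin{proof}
We may assume $j,d\le n$, since otherwise $e(\alpha)=0$. For $d=1$ the claim
follows from (\ref{eq:sparse}). Let $d\ge2$, and put
$\beta=\lfloor\sqrt{vd}\rfloor$, so that $1\le v\le\beta\le d$.

By concavity, the $k$ for which $\alpha$ is critical form an interval. Call a
subinterval $\{k_0,\dots,k_1\}$ a {\em band\/} if either
\begin{enumerate}
\item[(i)] it has at most $\beta$ elements and $h_{k_0-d}\ge j+4+\beta\alpha$, or
\item[(ii)] it has at most $v$ elements.
\end{enumerate}
We claim that each band contributes at most five pairs to $e(\alpha)$.

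By (\ref{eq:concave}), the inequality $i\alpha+h_i\ge k_1\alpha+4$ holds for
$k_1-d\le i\le k_1$. In case (i) it also holds at $i=k_0-d$, and hence on all
of $[k_0-d,k_1]$. Every pair of the band has
$(k_0-1)\alpha\le x_\ell\le k_1\alpha+1$, because $1/d\le\min\{\alpha,1\}$.
So Lemma~3(b) applies to any two of its pairs, with any of these $i$ that is
at most $k_0-2$. Those $i$ cover all residues modulo $d$ except for one in
case (i), and except for at most $v$ consecutive ones in case (ii).

Two adjacent points of $\frac1d\mathbb Z$ belong to sets $i\alpha+\mathbb Z$
and $i'\alpha+\mathbb Z$ with $(i-i')j\equiv\pm1\pmod d$. By the minimality of
$v$, the residues $i$ and $i'$ cannot both be missing. Hence the numbers
$\ell+x_\ell$ for pairs of the band differ by at most $2/d$. The numbers
$\ell+k\alpha\in\frac1d\mathbb Z$ then differ by at most $4/d$, so they take at
most five values. Each value determines $k$ modulo $d$, hence $k$ itself, and
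then $\ell$. This proves the claim.

It remains to cover the interval by bands. The $k$ with
$h_{k-d}\ge j+4+\beta\alpha$ form a subinterval, which takes at most
$n/\beta+1$ bands of type (i). The other $k$ form at most two intervals, on
which $h_{k-d}$ varies by less than $\beta\alpha$. For $i<i'\le n/2$,
\[
h_{i'}-h_i=\sum_{r=i}^{i'-1}\log\frac{n-r}{r+1}
\ge\sum_{r=i}^{i'-1}\frac{n-2r-1}{n}\ge\frac{(i'-i)^2}{n}\,.
\]
By this and symmetry, there are $O(1+\sqrt{n\beta\alpha})$ such $k$. They take
$O(1+\sqrt{n\beta\alpha}/v)$ bands of type (ii). Finally, since
$\alpha\le n/d$,
\[
\frac n\beta\le\frac{2n}{d}\Big(\frac dv\Big)^{1/2},\qquad
\frac{\sqrt{n\beta\alpha}}{v}\le\frac nd\Big(\frac dv\Big)^{3/4},
\]
and the lemma follows.
\end{proof}

Among $d$ consecutive numerators $j$, each $v$ occurs at most twice, and
$\sum_{v\le d}(d/v)^{3/4}\le4d$. Summing over $j\le Ad$ and $d\le n$, we obtain
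\begin{equation}
\sum_{0<\alpha\le A}e(\alpha)=O(n^2A)\,. \label{eq:sum}
\end{equation}

\subsection{Counting the breakpoints}

Fix $k$. Let $\alpha_1<\dots<\alpha_R$ be its critical points in $(0,A]$, with
denominators $d_r$. Put
\[
U_r=\{\ell: x_\ell(\alpha_r)>k\alpha_r+1/d_r\}\,,\qquad
E_r=\{\ell: |x_\ell(\alpha_r)-k\alpha_r|\le1/d_r\}\,.
\]

At a critical point $\alpha=j/d$ there are at least two nodes of each of the
log-masses $k\alpha\pm1/d$. To see this, choose $i\in[k-d,k-1]$ such that
$h=(k-i)\alpha\pm1/d$ is an integer. Then $0\le h\le h_i-3$ by
(\ref{eq:concave}), and Lemma~3(a) applies.

Suppose that the cell $(\alpha_r,\alpha_{r+1})$ is quiet. Write
$f^-=f_k(\alpha_r+)$ and $f^+=f_k(\alpha_{r+1})$. By left-continuity,
$f^+\le f^-+2$. Let $Z=\{\ell: b_\ell(\alpha_{r+1})>f^-\}$. We make three
observations.
\begin{enumerate}
\item Let $\ell\in U_r$. At $\alpha_r$, the two nodes of log-mass
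$k\alpha_r+1/d_r$ lie strictly between positions $f^-+m_k$ and $b_\ell$. So
$b_\ell(\alpha_r)>f^++m_k$. As $b_\ell$ is nondecreasing, $\ell\in Z$, and
(\ref{eq:cause}) fails for this $\ell$ throughout the cell.
\item If $k$ causes a breakpoint $\alpha$ in the cell at level $\ell$, then
$b_\ell(\alpha_{r+1})\ge b_\ell(\alpha)>f^-$. With the first observation, this
gives $\ell\in Z\setminus U_r$.
\item Let $\ell\notin U_{r+1}\cup E_{r+1}$. At $\alpha_{r+1}$, the two nodes of
log-mass $k\alpha_{r+1}-1/d_{r+1}$ have positions in $(b_\ell,f^+]$. So
$b_\ell(\alpha_{r+1})\le f^+-2\le f^-$, and $\ell\notin Z$.
\end{enumerate}
Let $\chi_r$ be $1$ if $k$ causes a breakpoint in this cell, and $0$ otherwise.
We have shown that
\begin{equation}
\chi_r\le|Z|-|U_r|\le|U_{r+1}|-|U_r|+|E_{r+1}|\,. \label{eq:quiet}
\end{equation}

For a cell that is not quiet, we use only the monotonicity of $x_\ell$. If
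$\ell\in U_r\setminus U_{r+1}$, then
$k\alpha_r<x_\ell(\alpha_{r+1})\le k\alpha_{r+1}+1$. By (\ref{eq:sparse}),
\begin{equation}
0\le|U_{r+1}|-|U_r|+2n(\alpha_{r+1}-\alpha_r)+4\,. \label{eq:loud}
\end{equation}

Add (\ref{eq:quiet}) or (\ref{eq:loud}), as appropriate, over $r<R$. The sizes
$|U_r|$ telescope, and $|U_R|=O(nA)$ by (\ref{eq:sparse}). At most $32n$ cells
use (\ref{eq:loud}). So the sum of $\chi_r$ over quiet cells is at most
$\sum_r|E_r|+O(nA)$.

Group $k$ causes at most two breakpoints in each quiet cell, including the two
end cells, and at most $96n$ in the other cells. It can cause one at $\alpha_r$
only if $E_r$ is nonempty. So it causes at most $3\sum_r|E_r|+O(nA)$
breakpoints in $(0,A]$.

Summing over $k$ and using (\ref{eq:sum}), we find $O(n^2A)$ breakpoints in
$(0,A]$. Taking $A=\lceil\sqrt n\rceil$ and adding (\ref{eq:large}) gives
$O(n^{5/2})$ breakpoints in $(0,\infty)$. This proves Theorem~1.

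\subsection{Proof of Corollary 2}

At most $n$ contexts have $|s-t/2|<n/2$, and each gets its own interval. By
symmetry it remains to treat $s\ge(n+t)/2$. There the ratios (\ref{eq:kt})
exceed $1$ and increase with $s$. The proof of Lemma~1, with masses $P_k$,
shows that each $f_k$ is nondecreasing in $s$.

The proof of Lemma~2 shows that $f_k$ is within $1$ of the sum of $m_i2^{-j}$
over the pairs $i<k$, $j\ge0$ with $2^jP_i<P_k$. As $s$ grows, a pair can enter
this sum but cannot leave it. The pairs with $j=0$ are always present, at most
$n^2$ have $1\le j\le n$, and the rest contribute less than $1$. So each $f_k$
changes $O(n^2)$ times. The numbers $f_k$ determine the code, which therefore
changes $O(n^3)$ times.

\section{Proof of Theorem 2}

Put $\Lambda=\min\{n,\log(1/\varepsilon)\}$, so that $2\log n\le\Lambda\le n$
and $\varepsilon\le2^{-\Lambda}$. For $p\in\mathcal P$, every block has
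probability at most
\[
\omega=\max\{p_2,1-p_1\}^n=2^{-\theta n}\,,\qquad 0<\theta<1\,.
\]
We say that $\phi$ {\em serves\/} $p$ if $L(\phi,p)\le L^*(p)+\varepsilon$.

\subsection{Lower bound}

Let $M=\lfloor\kappa\sqrt{n\Lambda}\rfloor$, where $0<\kappa<1$ is a small
constant depending on $\mathcal P$. For large $n$ we have $M\ge2\sqrt n$. For
$0<k<n$, Stirling's formula and the $\chi^2$ bound on divergence give
$m_kP_k\ge(2n)^{-1/2}\exp(-(k-pn)^2/(npq))$. We can therefore choose $\kappa$
so that every $k$ with $|k-pn|\le3M$ lies in $(0,n)$ and satisfies
\[
m_kP_k\ge\mu:=(2n)^{-1/2}\,2^{-\theta\Lambda/4}\,.
\]
Now $\mu/M\ge2^{-\theta\Lambda/4}/(n\sqrt{2\Lambda})$. Using
$n\le2^{\Lambda/2}$ to compare this with $\varepsilon$, and $\Lambda\le n$ to
compare it with $\omega$, we get for large $n$
\begin{equation}
\mu/(8M)\ge\varepsilon+2\omega\,. \label{eq:margin}
\end{equation}

For a code $\phi$, let $\lambda_k$ be an integer median of the lengths in group
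$k$. At least half of the group has lengths $\le\lambda_k$, and at least half
has lengths $\ge\lambda_k$.

\begin{lemma}
If $\phi$ serves $p\in\mathcal P$, and $i,k$ are within $3M$ of $pn$, then
\[
(\lambda_i+i\alpha)-(\lambda_k+k\alpha)<1+1/M\,.
\]
\end{lemma}

\begin{proof}
Suppose not, and put $\eta=1/M$. Then
$2^{\lambda_i}P_i\ge2^{1+\eta}\,2^{\lambda_k}P_k$. Add one to the lengths of
$Y=\lfloor\mu/(4P_k)\rfloor$ blocks of group $k$ with lengths $\le\lambda_k$.
Subtract one from the lengths of $X=\lfloor2^\eta YP_k/P_i\rfloor$ blocks of
group $i$ with lengths $\ge\lambda_i$. Enough blocks exist, since
$YP_k\le\mu/4$ and $XP_i\le\mu/2$.

The Kraft sum changes by at most $X2^{-\lambda_i}-Y2^{-\lambda_k-1}\le0$. The
average length falls by
\[
XP_i-YP_k>(2^\eta-1)YP_k-\omega\ge\frac\eta2\Big(\frac\mu4-\omega\Big)-\omega
\ge\varepsilon\,,
\]
by (\ref{eq:margin}). This contradicts the assumption that $\phi$ serves $p$.
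\end{proof}

Call $p\in\mathcal P$ a {\em test source\/} if $\alpha$ is a reduced fraction
with denominator in $(M/2,M]$. A fixed interval $J$ contains
$(3/\pi^2+o(1))|J|M^2$ reduced fractions with denominator at most $M$. So there
are $\Omega(M^2)$ test sources, and their values of $\alpha$ are at least
$1/M^2$ apart. We show that one code $\phi$ serves at most $80$ of them.

Suppose that $\phi$ serves a test source $p$, with $\alpha=j/d$, and also a
source $p'\in\mathcal P$ with $p<p'\le p+M/n$. Let $k_0=\lfloor pn\rfloor$, and
consider the sets of weights
\[
V_-=\{k_0-2M+1,\dots,k_0-M\}\,,\qquad V_+=\{k_0+1,\dots,k_0+M\}\,.
\]
Lemma~5 applies to $V_-\cup V_+$ at both $p$ and $p'$.

The numbers $\psi_k=\lambda_k+k\alpha$ belong to $\frac1d\mathbb Z$, and
$d\le M$. So on $V_-\cup V_+$ they lie in some interval $[a,a+1]$. Each of
$V_-$ and $V_+$ contains $d$ consecutive weights, which give $d$ different
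values of $\psi$. Hence there are $i\in V_+$ with $\psi_i\ge a+1-1/d$ and
$k\in V_-$ with $\psi_k\le a+1/d$. Applying Lemma~5 at $p'$,
\[
1+\frac1M>\psi_i-\psi_k+(i-k)(\alpha'-\alpha)>1-\frac4M+M(\alpha'-\alpha)\,.
\]
Thus $\alpha'-\alpha<5/M^2$. It follows that $\phi$ serves at most five test
sources in any interval of length $M/n$.

Next let $Q(w)=2^{-|\phi(w)|}$, and let $S_p$ be the set of blocks with weight
within $\sqrt n$ of $pn$. By Chebyshev's inequality, $\Pr(S_p)\ge3/4$. If
$\phi$ serves $p$, its average length exceeds the block entropy by at most $2$.
The log-sum inequality then gives
\[
2\ge\sum_w\Pr(w)\log\frac{\Pr(w)}{Q(w)}\ge\frac34\log\frac1{Q(S_p)}-1\,,
\]
so $Q(S_p)\ge1/16$. Sources more than $2/\sqrt n$ apart have disjoint sets
$S_p$. Therefore $16$ intervals of length $2/\sqrt n\le M/n$ cover all test
sources served by $\phi$, and there are at most $80$ of these. Hence
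$T_n(\mathcal P,\varepsilon)=\Omega(M^2)=\Omega(n\Lambda)$.

\subsection{Upper bound}

If $\varepsilon<4\omega$, then $\Lambda=\Omega(n)$, and Theorem~1 gives the
bound. So let $\varepsilon\ge4\omega$, which implies
$\Lambda=\log(1/\varepsilon)$. We use a greedy rounding, similar to those used
to analyze $L^*(p)$ in~\cite{Stubley,Szpankowski}, on the likely blocks only.

Put $M=\lceil\sqrt{n\ln(1/\varepsilon)}\rceil$ and $\delta=\varepsilon/8$.
Divide $\mathcal P$ into at most $n/M+1$ pieces of length at most $M/n$. For a
given piece, let $S$ be the set of blocks whose weight is within $M$ of $pn$
for some $p$ in the piece. Weights in $S$ differ by at most $3M$.

Fix $p$ in the piece. Give the blocks outside $S$ length
$n+\lceil\log(1/\delta)\rceil=O(n)$. Their Kraft sum is at most $\delta$. By
Hoeffding's inequality their probability is at most $2\varepsilon^2$. For large
$n$ they therefore add at most $\varepsilon/4$ to the average length.

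On $S$, start with all lengths $\ell(w)=0$. Repeatedly add one to the length of
a block minimizing $2^{\ell(w)}\Pr(w)$, breaking ties lexicographically. Stop
as soon as the Kraft sum on $S$ is at most $1-\delta$. Together with the blocks
outside $S$, this defines a prefix code.

Each comparison is between numbers $\ell+k\alpha$ and $\ell'+k'\alpha$ with
$|k-k'|\le3M$. So the code depends only on the piece, and on the position of
$\alpha$ among the fractions with denominator at most $3M$. Over all of
$\mathcal P$ we obtain $O(M^2+n/M)=O(n\Lambda)$ codes.

To bound the average length, consider the state just before the last step. Let
$L_0$ and $\sigma_0>1-\delta$ be the sums of $\Pr(w)\ell(w)$ and of
$2^{-\ell(w)}$ over $S$. Let $\rho$ be the minimum selected in that step. The
function $\Pr(w)\ell+2\rho\,2^{-\ell}$ has forward difference
$2^{-\ell}(2^\ell\Pr(w)-\rho)$. The selected minima never decrease, so the
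current $\ell(w)$ minimizes this function over the integers $\ell\ge0$. Hence
\[
L_0+2\rho\,\sigma_0\le L'+2\rho\,\sigma'
\]
for any other lengths on $S$, with corresponding sums $L'$ and $\sigma'$.

Apply this to the Huffman lengths, where $L'\le L^*(p)$ and $\sigma'\le1$.
Apply it also to those lengths plus one, where $L'\le L^*(p)+1$ and
$\sigma'\le1/2$. Averaging with coefficients $1-2\delta$ and $2\delta$,
\[
L_0+2\rho\,\sigma_0\le L^*(p)+2\delta+2\rho\,(1-\delta)\,.
\]
So $L_0\le L^*(p)+\varepsilon/4$. The last step adds at most
$\omega\le\varepsilon/4$. Including the blocks outside $S$, the code serves
$p$. This proves (\ref{eq:main}).

\section{Proof of the Lower Bounds in Theorem 3}

Let $\phi$ be optimal for a density $P$, with medians $\lambda_k$ as in
Appendix~B. Suppose that $P_k=2^\delta P_i$ for an integer
$1\le\delta\le h_i-2$. We claim that
\begin{equation}
|\lambda_i-\lambda_k-\delta|\le1\,. \label{eq:rigid}
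\end{equation}
If $\lambda_i-\lambda_k\ge\delta+2$, shorten $2^{\delta+1}\le m_i/2$ codewords
of group $i$ with lengths $\ge\lambda_i$, and lengthen one of group $k$ with
length $\le\lambda_k$. If $\lambda_i-\lambda_k\le\delta-2$, lengthen
$2^{\delta-1}$ codewords of group $i$ with lengths $\le\lambda_i$, and shorten
one of group $k$ with length $\ge\lambda_k$. Neither change increases the Kraft
sum. They save $P_k$ and $P_k/2$ respectively, which proves (\ref{eq:rigid}).

For (a), arrange the groups $5,\dots,n-5$ in any order. For each group $i$
except the last, choose a positive multiple $\delta_i$ of $3$ with
$\delta_i\le\min\{i,n-i\}-2$. Make the blocks of the next group $2^{\delta_i}$
times more probable. Give the remaining groups any positive values, and
normalize.

By (\ref{eq:rigid}), the medians of any optimal code strictly decrease along
the chosen order. They determine both that order and every $\delta_i$. So no
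code is optimal for two of these densities, and their number is at least
\[
\frac{(n-9)!}{n}\prod_{i=5}^{n-5}\frac{\min\{i,n-i\}}{7}=2^{\,2n\log n-O(n)}\,.
\]

For (b), let $n$ be large, and fix
$r=\lfloor n\min\{1/2,(\gamma-1)/6\}\rfloor$ indices in $[8,n-8]$. Put
$P_{i+1}=2^{\delta_i}P_i$, with $\delta_i\in\{3,6\}$ at these indices and
$\delta_i=0$ elsewhere. These densities are nondecreasing and satisfy
$P_0\ge2^{-n-6r}$, so they are $\gamma$-regular. By (\ref{eq:rigid}), the $2^r$
choices need different codes, and hence some table has $\Omega(n)$ bits.

\end{document}
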